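\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{enumitem}
\usepackage[round,authoryear]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\Rhat}{\widehat{R}}
\newcommand{\Rad}{\mathfrak{R}_S}
\newcommand{\Rfut}{R_{\mathrm{future}}}
\newcommand{\dHH}{d_{\mathcal{H}\Delta\mathcal{H}}}
\newcommand{\pihat}{\widehat{\pi}}
\newcommand{\Cmu}{C_{\mu}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\half}{\tfrac{1}{2}}
\newcommand{\Hc}{\mathcal{H}}
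\newcommand{\Fc}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\title{\bfseries A Simple Proof of the Markov-Transition Generalization Bound
under Regime Shift}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The main theorem of Poudel (2026) bounds the deployment risk of a classifier
whose training data switch between a calm and a crisis regime. We give a short,
direct proof that uses no mixing coefficients, blocking or spectral theory. Once
the regime path is fixed the data are independent, and the path matters only
through its crisis fraction, which is controlled by the inequality
$e^x\le1+x+x^2$. The only theorem we quote is McDiarmid's inequality for
independent variables. The proof also shows that the term $\ln(n\Cmu)$ can be
deleted from the bound and that the chain need not be stationary. We state
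explicitly the hidden Markov sampling convention that the original leaves
implicit, and show that the theorem is false without it.
\end{abstract}

\section{Introduction}\label{sec:intro}

When an environment alternates between calm and crisis periods, a training
window can mislead in two ways. Its share of crisis observations may differ from
the chance of a crisis tomorrow, and its observations are dependent because
regimes persist. The Extended Rademacher Markov-transition bound of
\citet[Theorem~4.13]{poudel2026} accounts for both effects. It bounds future
risk by the training error, twice the empirical Rademacher complexity, a
concentration term governed by the spectral gap of the regime chain, and a
penalty for regime mismatch.

The penalty comes from a triangle inequality, so the difficulty lies in the
dependence. The original argument bounds the $\beta$-mixing coefficients of the
chain, chooses a block length, counts the blocks, and then quotes a Rademacher
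bound for mixing sequences. That quotation carries all the probabilistic work.
Moreover, in the form needed, with the complexity measured on the whole sample,
it is not a consequence of mixing (Proposition~\ref{prop:scope}).

This paper proves the theorem by conditioning on the regimes. Given the regime
path, the textbook argument for independent data applies to all $n$ points at
once (Lemma~\ref{lem:sample}). What remains is a single number, the fraction of
time spent in crisis. It concentrates because the steps of the chain telescope
and each step drifts toward the stationary fraction (Lemma~\ref{lem:chain}).
One use of Markov's inequality joins the two estimates and gives the original
bound with a smaller concentration term (Theorem~\ref{thm:main}). The complete
proof is in Appendices~\ref{app:shift}--\ref{app:main} and uses no result of
\citet{poudel2026}.

\section{Related Study}\label{sec:related}

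\subsection{Distribution shift and Rademacher bounds}

The model and the theorem are due to \citet{poudel2026}, and we know of no
other proof of that theorem. The comparison of risks through the
$\Hc\Delta\Hc$-divergence is from \citet{bendavid2010}. Our
Lemma~\ref{lem:shift} is their argument, applied to mixtures as in
\citet[Corollary~4.3]{poudel2026}.

Lemma~\ref{lem:sample} follows the symmetrization and bounded-differences proof
of \citet{bartlett2002}. That proof does not need identical distributions, a
fact used by \citet{mohri2012} for drifting data and by \citet{awasthi2023} for
weighted samples. We borrow two familiar devices to keep the constant small:
concentrating the deviation and the complexity together, and deleting one
summand of a Rademacher average, as in the proof that such averages are
self-bounding \citep{boucheron2013}.

\subsection{Learning from dependent data}

The blocking method of \citet{yu1994} yields the Rademacher bounds of
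\citet{mohri2008} for $\beta$-mixing data. There the complexity is measured on a
subsample of widely spaced points, and it can be much larger than the complexity
of the whole sample. \citet{truong2022} states bounds for Markov data in terms
of the expected complexity and the mixing time. Bounded-differences inequalities
for hidden Markov chains appear in \citet{kontorovich2006} and
\citet{paulin2015}. The former also discusses the intuition from which we start,
that observations are independent given the hidden path.

\subsection{Concentration for Markov chains}

For stationary chains, estimates sharper than Lemma~\ref{lem:chain} were
obtained by spectral methods \citep{leon2004,fan2021}, and \citet{kachaiev2026}
gives a short operator proof. Our argument is a two-state instance of the
Poisson-equation martingale used by \citet{glynn2002}. They bound its increments
by their range, which here would give the rate $1/(g\sqrt n)$ for spectral gap
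$g$. We bound their second moment instead, as in Bernstein's inequality, and
obtain the required $1/\sqrt{ng}$. The ingredients are thus classical. Our
contribution is to reduce the theorem to them.

\section{Problem Setup and Notation}\label{sec:setup}

Fix classes $\Fc\subseteq\Hc$ of classifiers $X\to\{0,1\}$ and two laws
$P_0,P_1$ on $X\times\{0,1\}$, for the calm and crisis regimes. As usual,
suprema over $\Fc$ are taken to be measurable.

\begin{definition}[Regime process]\label{def:regime}
Let $P=(p_{ij})$ be a transition matrix on $\{0,1\}$ with
$s=p_{01}+p_{10}\in(0,2)$. Its stationary law is
$(\mu_0,\mu_1)=(p_{10}/s,\,p_{01}/s)$, and $\Cmu=1/\min(\mu_0,\mu_1)$. Its
spectral gap is $g=1-|1-s|$, so that $0<g\le\min(1,s)$.
\end{definition}

\begin{definition}[Risks and regime discrepancy]\label{def:risk}
For $z\in\{0,1\}$ let $R_z(f)=P_z[f(x)\ne y]$, and for $q\in[0,1]$ let
$R_q=(1-q)R_0+qR_1$. When the current regime is calm, the future risk is
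$\Rfut=R_{p_{01}}$. Put $D=\half\dHH(P_1,P_0)+\lambda_{01}$, where
\[
 \half\dHH(P_1,P_0)=\sup_{h,h'\in\Hc}\bigl|P_1[h\ne h']-P_0[h\ne h']\bigr|,
 \qquad
 \lambda_{01}=\inf_{h\in\Hc}\bigl[R_0(h)+R_1(h)\bigr].
\]
\end{definition}

\begin{definition}[Empirical quantities]\label{def:emp}
For a sample $S=((x_i,y_i))_{i=1}^n$ with regimes $Z=(Z_1,\dots,Z_n)$, write
$\ell_i(f)=\one[f(x_i)\ne y_i]$ and
\[
 \pihat=\frac1n\sum_iZ_i,\qquad
 \Rhat_S(f)=\frac1n\sum_i\ell_i(f),\qquad
 \Rad=\E_\sigma\sup_{f\in\Fc}\frac1n\sum_i\sigma_i\ell_i(f),
\]
where the $\sigma_i$ are independent uniform signs. Thus $\Rad\ge0$ is the
empirical Rademacher complexity of the loss class, written
$\Rhat_S(\mathcal L_\Fc)$ in \citet{poudel2026}.
\end{definition}

\begin{assumption}[Sampling model]\label{ass:sampling}
\leavevmode
\begin{enumerate}[label=\textup{(\alph*)},leftmargin=2.2em]
\item Given $Z$, the points $(x_i,y_i)$ are independent with laws $P_{Z_i}$.
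\item The window is either \emph{raw} or \emph{designed}. In a raw window, $Z$
is a Markov chain with matrix $P$ and any initial law, and $\pi=\mu_1$. In a
designed window, $\pi\in[0,1]$ is prescribed, and either $\pihat=\pi$ exactly or
the $Z_i$ are independent with $\E\pihat=\pi$.
\end{enumerate}
\end{assumption}

Part (a) is the standard meaning of data generated by a latent Markov regime.
\citet{poudel2026} does not write it out, but the theorem fails without it
(Section~\ref{sec:scope}). Assumption~3.7 of that paper takes the chain
stationary and $\pi=\E\pihat$, which forces $\pi=\mu_1$ and so gives a raw
window. It also speaks of $\pi$ as a design parameter. Designed windows cover
that reading, and explicit sample weights are treated in
Corollary~\ref{cor:weights}. We do not need its persistence condition $s\le1$.

\section{Theory}\label{sec:theory}

We state three lemmas, each independent of the others, and then the main bound.
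All proofs are in Appendix~\ref{app:proofs}.

\subsection{Changing the regime composition}

\begin{lemma}[Regime shift]\label{lem:shift}
For all $f\in\Hc$ and $q,r\in[0,1]$,
\[
 |R_q(f)-R_r(f)|\le|q-r|\min(1,D).
\]
\end{lemma}

We use this twice: with the factor $1$ to pass from the realized fraction
$\pihat$ to $\pi$, and with the factor $D$ to pass from $\pi$ to $p_{01}$.

\subsection{The sample given the regime path}

\begin{lemma}[Conditional deviation]\label{lem:sample}
Let $G=\sup_{f\in\Fc}\bigl[R_{\pihat}(f)-\Rhat_S(f)\bigr]-2\Rad$. Under
Assumption~\ref{ass:sampling}(a), for every $t\ge0$,
\[
 \E\bigl[e^{tG}\mid Z\bigr]\le\exp\Bigl(\frac{t^2}{2n}\Bigr).
\]
\end{lemma}

The point is to center the training error at $R_{\pihat}$, which is its
conditional mean. The dynamics of the regimes then play no part.

\subsection{The crisis fraction}

\begin{lemma}[Crisis fraction]\label{lem:chain}
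Under Assumption~\ref{ass:sampling}(b), for $|t|\le ng$,
\[
 \E\,e^{t(\pihat-\pi)}\le\exp\Bigl(\frac{t^2+|t|}{ng}\Bigr).
\]
\end{lemma}

This is the only place where dependence enters, and the hypothesis class does
not appear in it. The proof uses just two facts about a step $Z_{i+1}-Z_i$: its
conditional mean is $s(\pi-Z_i)$, and its conditional second moment is at most
$s$.

\subsection{Main generalization bound}

\begin{theorem}[Markov-transition bound]\label{thm:main}
Under Assumption~\ref{ass:sampling}, for every $\delta\in(0,1)$, with
probability at least $1-\delta$, every $f\in\Fc$ satisfies
\[
 \Rfut(f)\le\Rhat_S(f)+2\Rad+3\sqrt{\frac{\ln(2/\delta)}{ng}}
 +|p_{01}-\pi|\Bigl(\half\dHH(P_1,P_0)+\lambda_{01}\Bigr).
\]
\end{theorem}

Theorem~4.13 of \citet{poudel2026} is the same inequality with the third term
replaced by
\[
 \Lambda(n,\delta)=3\sqrt{\frac{(\ln(n\Cmu)+2)\ln(2/\delta)}{2ng}}.
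\]
Our term is $\Lambda(n,\delta)$ with the positive summand $\ln(n\Cmu)$ deleted.
The original theorem therefore follows for every $n$, $\delta$ and $P$.

\begin{remark}[Conditioning on a calm present]
The calm current regime enters above through the definition of $\Rfut$. For a
stationary chain the theorem also holds conditionally on $Z_n=0$. Indeed,
$\mu_0p_{01}=\mu_1p_{10}$, so the reversed path is then a chain with matrix $P$
started at $0$, and no term of the bound depends on the order of the sample.
\end{remark}

\subsection{Reweighting and the scope of the sampling model}\label{sec:scope}

The next two statements are not needed for Theorem~\ref{thm:main}. They show
what its hypotheses do and do not allow.

\begin{corollary}[Weighted samples]\label{cor:weights}
Suppose only Assumption~\ref{ass:sampling}(a). Let $w_1,\dots,w_n\ge0$ be
functions of $Z$ with sum $1$. Put $\pi_w=\sum_iw_iZ_i$ and
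$\Rad^w=\E_\sigma\sup_{f\in\Fc}\sum_i\sigma_iw_i\ell_i(f)$. With probability at
least $1-\delta$, every $f\in\Fc$ satisfies
\[
 \Rfut(f)\le\sum_iw_i\ell_i(f)+2\Rad^w+\|w\|_2\sqrt{2\ln(1/\delta)}
 +|p_{01}-\pi_w|\,D.
\]
\end{corollary}

Hence the main bound survives reweighting to a target fraction $\pi_w=\pi$
whenever $\|w\|_2^2\le9/(2ng)$. Some condition on the weights is necessary: if
one point has all the weight, a classifier of risk $1/2$ looks perfect half of
the time.

\begin{proposition}[Mixing alone is not enough]\label{prop:scope}
For each $n$ there are a class $\Fc=\Hc$ and a stationary process
$(Z_i,x_i,y_i)$ with the following properties. The regimes form a Markov chain
with $p_{01}=p_{10}=1/10$. Given the regime path, each point has law $P_{Z_i}$.
The joint process has mixing coefficients $\beta(k)\le(1-g)^k$, and $D=0$. Yet,
with probability tending to $1$ as $n\to\infty$, some $f\in\Fc$ satisfies
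\[
 \Rfut(f)=R_\pi(f)\ge\Rhat_S(f)+2\Rad+\tfrac14.
\]
\end{proposition}

Here $\Lambda(n,\delta)\to0$, so both the original bound and the inequality
quoted in Step~2 of its proof \citep[Appendix~A.4]{poudel2026} fail for this
process. Conditional independence thus cannot be weakened to geometric mixing,
even at the rate of the regime chain.

\section{Discussion}\label{sec:discussion}

A proof by blocking needs symmetrization and bounded differences just as ours
does. It needs in addition a mixing estimate for the chain, its transfer to the
observations, a comparison of dependent with independent blocks, and a choice
and count of the blocks. We replace all of these by the telescoping computation
of Lemma~\ref{lem:chain}. The term $\ln(n\Cmu)$ came from the block length and
disappears with it. Since no observations are discarded, the complexity is that
of the whole sample, as the theorem requires.

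Neither probabilistic lemma is a detour, since the theorem contains a tail bound
of each kind. If $P_0=P_1$ and $\lambda_{01}=0$, it is a Rademacher bound for
independent data. If $\Hc=\Fc=\{f\}$ with $R_0(f)=1$ and $R_1(f)=0$, then for a
raw window with $s\le1$ it says exactly that
$\pihat-\pi\le3\sqrt{\ln(2/\delta)/(ng)}$ with probability at least $1-\delta$.
Our proof shows that the general case needs no idea beyond those for these two
special cases.

\section{Conclusion}\label{sec:conclusion}

The Markov-transition bound follows from the independent-data argument, applied
given the regime path, and an elementary estimate for the time a two-state chain
spends in one state. This route removes the machinery of mixing processes and
improves the effective sample size in the concentration term from
$ng/(\ln(n\Cmu)+2)$ to $ng/2$.

\appendix
\section{Proofs}\label{app:proofs}

We rely on two textbook inequalities.
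\begin{itemize}[leftmargin=3em]
\item[(F1)] Let $G$ be a function of $n$ independent variables, not necessarily
identically distributed, that changes by at most $c_i$ when the $i$th variable
changes. Then $\E e^{t(G-\E G)}\le\exp\bigl(t^2\sum_ic_i^2/8\bigr)$ for all real
$t$. This is the moment form of the inequality of \citet{mcdiarmid1989}; see
also \citet[proof of Theorem~6.2]{boucheron2013}.
\item[(F2)] For $|x|\le1$ we have $e^x\le1+x+x^2$, because
$\sum_{k\ge2}1/k!<1$.
\end{itemize}

\subsection{Proof of Lemma~\ref{lem:shift} (regime shift)}\label{app:shift}
\begin{proof}
For $h\in\Hc$, the events $\{f\ne y\}$ and $\{f\ne h\}$ differ only where
$h\ne y$. Hence $|R_z(f)-P_z[f\ne h]|\le R_z(h)$ for $z=0,1$, and
\[
 |R_1(f)-R_0(f)|\le\half\dHH(P_1,P_0)+R_0(h)+R_1(h).
\]
Taking the infimum over $h$ bounds the left side by $D$. It is also at most $1$.
Finally, $R_q-R_r=(q-r)(R_1-R_0)$.
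\end{proof}

\subsection{Proof of Lemma~\ref{lem:sample} (conditional deviation)}
\label{app:sample}
\begin{proof}
Condition on $Z$ throughout, so that the points are independent and
$\E\Rhat_S(f)=R_{\pihat}(f)$.

\textbf{Step 1 (the mean).} Let $\ell_i'$ be the losses on an independent sample
with the same regimes. Swapping the $i$th points of the two samples preserves
their joint law. With Jensen's inequality this gives
\begin{align*}
 \E\sup_f\bigl[R_{\pihat}(f)-\Rhat_S(f)\bigr]
 &\le\E\sup_f\frac1n\sum_i\bigl(\ell_i'(f)-\ell_i(f)\bigr)\\
 &=\E\sup_f\frac1n\sum_i\sigma_i\bigl(\ell_i'(f)-\ell_i(f)\bigr)\le2\,\E\Rad.
\end{align*}
Thus $\E G\le0$.

\textbf{Step 2 (the fluctuation).} Let $A_i$ be $\Rad$ with the $i$th summand
deleted, so that $A_i$ does not depend on the $i$th point. Then
$A_i\le\Rad\le A_i+1/(2n)$, by Jensen's inequality in $\sigma_i$ on the left and
by $\sigma_i\ell_i(f)\le\one[\sigma_i=1]$ on the right. Changing one point
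therefore moves $2\Rad$ by at most $1/n$. It also moves the supremum in $G$ by at
most $1/n$. Apply (F1) with $c_i=2/n$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:chain} (crisis fraction)}\label{app:chain}
\begin{proof}
In a designed window, either $\pihat=\pi$ or (F1) gives the smaller bound
$e^{t^2/(8n)}$. In a raw window, run the chain one step further to $Z_{n+1}$,
and put $u=t/(ns)\in[-1,1]$.

\textbf{Step 1 (one transition).} Given $Z_1,\dots,Z_i$, the step
$Z_{i+1}-Z_i\in\{-1,0,1\}$ has mean $p_{01}(1-Z_i)-p_{10}Z_i=s(\pi-Z_i)$ and is
nonzero with probability at most $s$. By (F2) and $1+x\le e^x$,
\[
 \E\bigl[e^{u(Z_{i+1}-Z_i)+us(Z_i-\pi)}\bigm|Z_1,\dots,Z_i\bigr]
 \le\bigl(1+us(\pi-Z_i)+su^2\bigr)e^{us(Z_i-\pi)}\le e^{su^2}.
\]

\textbf{Step 2 (telescope).} The exponents on the left, summed over
$i=1,\dots,n$, equal $u(Z_{n+1}-Z_1)+t(\pihat-\pi)$, which is at least
$t(\pihat-\pi)-|u|$. Applying Step~1 successively for $i=n,\dots,1$ gives
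\[
 \E\,e^{t(\pihat-\pi)}\le e^{nsu^2+|u|}=\exp\Bigl(\frac{t^2+|t|}{ns}\Bigr),
\]
and $s\ge g$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main} (main bound)}\label{app:main}
\begin{proof}
Put $L=\ln(2/\delta)>2/3$ and $\eps=3\sqrt{L/(ng)}$. Risks are at most $1$, so we
may assume $\eps<1$.

\textbf{Step 1 (reduce to one variable).} By Lemma~\ref{lem:shift}, used twice,
every $f\in\Fc$ satisfies
\begin{align*}
 \Rfut(f)&\le R_{\pihat}(f)+|\pihat-\pi|+|p_{01}-\pi|D\\
 &\le\Rhat_S(f)+2\Rad+\bigl(G+|\pihat-\pi|\bigr)+|p_{01}-\pi|D.
\end{align*}

\textbf{Step 2 (apply Markov's inequality).} Take $t=\sqrt{ngL}$. Then
$t\eps=3L$, $t^2/(2n)\le L/2$, and $t/(ng)=\eps/3<1/3<L/2$. Use
Lemma~\ref{lem:sample} given $Z$, then $e^{|x|}\le e^x+e^{-x}$ and
Lemma~\ref{lem:chain} at $\pm t$:
\[
 \Prob\bigl(G+|\pihat-\pi|>\eps\bigr)
 \le e^{-t\eps}\,e^{t^2/(2n)}\,\E e^{t|\pihat-\pi|}
 \le e^{-3L}\,e^{L/2}\cdot2e^{L+L/2}=\delta.\qedhere
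\]
\end{proof}

\subsection{Proof of Corollary~\ref{cor:weights} (weighted samples)}
\begin{proof}
Given $Z$ the weights are constants, and $\sum_iw_i\ell_i(f)$ has mean
$R_{\pi_w}(f)$. Repeat Appendix~\ref{app:sample} with $w_i$ in place of $1/n$,
so that $c_i=2w_i$. The variable
$G_w=\sup_f[R_{\pi_w}(f)-\sum_iw_i\ell_i(f)]-2\Rad^w$ then satisfies
$\E[e^{tG_w}\mid Z]\le e^{t^2\|w\|_2^2/2}$ for $t\ge0$. Markov's inequality at
$t=\sqrt{2\ln(1/\delta)}/\|w\|_2$ gives
$G_w\le\|w\|_2\sqrt{2\ln(1/\delta)}$ with conditional probability at least
$1-\delta$. Average over $Z$ and apply Lemma~\ref{lem:shift} with $q=p_{01}$ and
$r=\pi_w$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:scope} (mixing is not enough)}
\begin{proof}
\textbf{Step 1 (construction).} Under $P_0=P_1$, let $x$ be uniform on
$X=\{1,\dots,n\}$ and let $y=0$. Let $\Fc=\Hc$ consist of all classifiers, so
that $D=0$. Draw $(Z_1,x_1)$ uniformly from $\{0,1\}\times X$. At each later
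time, independently, redraw the pair with probability $1/5$ and otherwise repeat
it. The process is stationary, $p_{01}=p_{10}=1/10$, $g=1/5$, and each $x_i$ is
uniform given the regime path. A redraw erases the past, so
$\beta(k)\le(4/5)^k$.

\textbf{Step 2 (a large gap).} The number $K$ of distinct features in $S$ is at
most one more than the number of redraws. By the law of large numbers,
$K\le n/4$ with probability tending to $1$. On this event, the indicator $f$ of
the unseen features has $\Rhat_S(f)=0$ and $\Rfut(f)=R_\pi(f)\ge3/4$.

\textbf{Step 3 (a small complexity).} Let $x$ occur $n_x$ times in $S$, and put
$T_x=\sum_{i:x_i=x}\sigma_i$. By the symmetry of $T_x$ and Cauchy--Schwarz, on
the same event,
\[
 2\Rad=\frac2n\sum_x\E_\sigma\max(T_x,0)=\frac1n\sum_x\E_\sigma|T_x|
 \le\frac1n\sum_x\sqrt{n_x}\le\sqrt{\frac Kn}\le\frac12.\qedhere
\]
\end{proof}

\end{document}
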